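\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,mathtools}
\usepackage{mathptmx}
\usepackage{hyperref,url}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Differential Flatness of a Rotor-Fuselage Helicopter Model:\\ The Role of Hub Stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We ask whether a helicopter is differentially flat when the lateral forces that accompany its control moments are retained. The model is a rigid fuselage on $SE(3)$, without airframe drag, driven by first order rotors. The main rotor moment is the flap angle times $hT+k_\beta$, where $h$ is the hub height, $T$ the thrust and $k_\beta$ the hub stiffness. The body axes are principal, the tail rotor lies on the roll axis, and the roll inertia is less than the yaw inertia. If $hk_\beta\neq0$, we prove that there is no flat output of any order and no regular linearizing dynamic feedback, on any open set. If exactly one of $h$ and $k_\beta$ vanishes and the rotor torque is affine in the thrust, we give an explicit flat output made of the full attitude and one scalar. It is valid on an open dense set, which excludes hover. The same construction applies to the standard rigid body model with an arbitrary constant matrix of small body forces.
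\end{abstract}

\section{Introduction}

An aerobatic maneuver involves the position of a helicopter as well as its attitude \cite{gavrilets}, and a tracking controller needs a reference for both that the vehicle can fly. For quadrotors such references come from differential flatness \cite{fliess}: all states and inputs are functions of four freely chosen outputs and their derivatives \cite{mellinger}. It is natural to want the same tool for helicopters.

A helicopter differs from a quadrotor in two relevant ways. First, it produces moments by tilting its thrust and by pushing on its tail, so each moment comes with a lateral force, known as a small body force. Second, its rotor is elastically attached to the hub. Raj, Banavar, Abhishek and Kothari \cite{raj17}, \cite{rajrobust} design geometric attitude controllers for a rotor-fuselage model in which the moment per unit flap angle is $hT+k_\beta$, and on their vehicle the hub stiffness $k_\beta$ is the larger term. The ratio of lateral force to moment is then $T/(hT+k_\beta)$, which depends on the thrust.

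The flatness of helicopters has been studied since the 1990s, mainly through approximations \cite{vannieuwstadt}, \cite{koo}. Koo and Sastry \cite{koo} drop the small body forces, after which position and heading are flat outputs. Martin, Devasia and Paden \cite{martin} keep a constant coupling for a planar vehicle and show that its center of oscillation is a flat output. For coupled vehicles in three dimensions, Mu and Chirarattananon \cite{mu} compute trajectories from position and heading by collocation, and Orelli, Mizzoni and Franchi \cite{orelli} prove local stability of geometric control at hover. In a recent history of the subject, Franchi \cite[footnote 2]{franchi} explains why the planar construction does not carry over, and states that he knows of no flat output for the three-dimensional model with small body forces and free heading.

The general tests do not decide the question. The results of Rathinam and Murray \cite{rathinam} and of Welde, Kvalheim and Kumar \cite{welde} concern outputs that depend on the configuration alone. The standard necessary condition for outputs of every order is the ruled manifold criterion of Rouchon \cite{rouchon} and Sluis \cite{sluis}, and the helicopter satisfies it.

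In this article we decide flatness for the model of \cite{raj17} completed by its translational equation, under the assumptions of Section II.
\begin{enumerate}
\item If $hk_\beta\ne0$, the model is nowhere flat and nowhere linearizable by regular dynamic feedback (Theorem \ref{th:main}). No bound is placed on the order of the output or on the size of the compensator. Both may depend on time, and the rotor torque may be any smooth function of the thrust.
\item If exactly one of $h,k_\beta$ is zero and the rotor torque is affine in the thrust, the model is flat on an open dense set. So is the model in \cite{franchi}, for every constant coupling matrix (Theorem \ref{th:flat}). The output contains the attitude, hence the heading, but is singular at hover.
\end{enumerate}
The positive result applies the classical canonical form of a linear time-varying system \cite{silverman}, \cite{malrait}, with the attitude as the time-varying parameter. The negative result begins, as in \cite{rouchon}, \cite{sluis}, by differentiating with respect to the highest derivative of a supposed flat output. Avanessoff and Pomet \cite{avanessoff} pursue that method further for small two-input systems. Here the Euclidean symmetry lets us reduce the conditions, for all orders at once, to one matrix Riccati equation. We exclude its algebraic solutions by a count of local exponents in the style of Kovacic \cite{kovacic}.

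Section II gives the model and the definitions. Section III constructs the flat output, and Section IV proves the obstruction. Section V applies both results to the vehicle of \cite{raj17}.

\section{Helicopter Model}

Let $p\in\mathbb R^3$ be the position of the center of mass, $R\in SO(3)$ the attitude and $\omega$ the body angular velocity. We write $\hat xy=x\times y$ and denote the standard basis by $e_1,e_2,e_3$. The body axes point forward, right and down. The fuselage obeys
\begin{equation}\label{eq:body}
\begin{gathered}
m\ddot p=mge_3+RF,\qquad \dot R=R\hat\omega,\\
J\dot\omega+\omega\times J\omega=M.
\end{gathered}
\end{equation}
As in \cite{raj17}, $J=\operatorname{diag}(J_1,J_2,J_3)$. We assume
\begin{equation}\label{eq:inertia}
d_i\triangleq\tfrac12\operatorname{tr}J-J_i>0\quad(i=1,2,3),\qquad J_1<J_3 .
\end{equation}
The number $d_i$ is the second moment of mass along axis $i$. Thus \eqref{eq:inertia} says that the fuselage is a solid body whose mass extends further in length than in height.

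The main rotor hub is at $-he_3$. Its thrust $T$ is tilted by the flap angles $a$ and $b$, and its drag torque is a smooth function $Q(T)$. The tail rotor is at $-le_1$, $l>0$, and produces the force $Ye_2$. With the usual small flap angle expressions \cite{mettler}, \cite{raj17},
\begin{equation}\label{eq:wrench}
F=\begin{bmatrix}-Ta\\ Tb+Y\\ -T\end{bmatrix},\qquad
M=\begin{bmatrix}K_\beta b\\ K_\beta a\\ Q(T)-lY\end{bmatrix},
\end{equation}
where $K_\beta=hT+k_\beta$. We assume $(h,k_\beta)\neq(0,0)$ and work where $K_\beta\ne0$. The thrust may have either sign. The rotors are first order systems,
\begin{equation}\label{eq:rotor}
\begin{aligned}
\dot a&=-\omega_2+(\theta_a-a)/\tau_m,&\ \dot T&=(\theta_c-T)/\tau_c,\\
\dot b&=-\omega_1+(\theta_b-b)/\tau_m,& \dot Y&=(\theta_t-Y)/\tau_t,
\end{aligned}
\end{equation}
whose inputs $\theta$ are the scaled cyclic, collective and tail commands. Any smooth solution of \eqref{eq:body} and \eqref{eq:wrench} determines $\theta$ through \eqref{eq:rotor}.

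We choose units in which $m=l=1$. Eliminating $a$, $b$ and $Y$ from \eqref{eq:wrench} gives
\begin{equation}\label{eq:constraint}
F=\Lambda M+Q(T)e_2-Te_3,
\end{equation}
where
\begin{equation*}
\Lambda=\lambda\hat e_3-e_2e_3^T,\qquad \lambda=\frac{T}{hT+k_\beta}.
\end{equation*}
The term $\Lambda M$ is the small body force. Note that $d\lambda/dT=k_\beta/K_\beta^2$.

\begin{definition}
A \emph{parametrization} is a smooth map
\[
(t,z,\dot z,\dots,z^{(N)})\mapsto(p,R,T,a,b,Y),
\]
defined on a nonempty open set, which sends every smooth curve $z(t)$ with jets in that set to a solution of \eqref{eq:body} and \eqref{eq:wrench}. The order $N$ and the dimension of $z$ are arbitrary. It is \emph{regular} if the seven functions
\begin{equation}\label{eq:seven}
a,\ b,\ T,\ \dot T,\ \omega_1,\ \omega_2,\ \omega_3,
\end{equation}
computed by the chain rule, have independent differentials at some point.
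\end{definition}

The model is \emph{flat} on an open set of trajectory jets if it has a parametrization with an inverse on that set. The inverse expresses $z$, the \emph{flat output}, as a smooth function of time, the state, the input and finitely many input derivatives. Such a parametrization is regular, because the functions \eqref{eq:seven} belong to a coordinate system on trajectory jets.

The model is \emph{linearizable by regular dynamic feedback} if some compensator, which imposes no relation on the state and input of the helicopter, makes the closed loop locally diffeomorphic to a controllable linear system. The Brunovsk\'y outputs of that system also give a regular parametrization. To exclude both properties it is therefore enough to exclude regular parametrizations.

\section{A Flat Output for Thrust-Affine Coupling}

We first treat vehicles whose force is affine in the thrust when the moment is held fixed:
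\begin{equation}\label{eq:affine}
F=f_0+\Sigma M+T(n_0+\Pi M),\qquad n_0\neq0 .
\end{equation}
Here $f_0,n_0\in\mathbb R^3$ and $\Sigma,\Pi\in\mathbb R^{3\times3}$ are constant, and $(T,M)$ is the input. The case $f_0=0$, $\Pi=0$ is the model of \cite[eqs.\ (1), (2)]{franchi}, and includes the four-input model of \cite{orelli}.

Suppose the attitude curve $R(t)$ is chosen first. It determines $M$, and hence the vector $n=R(n_0+\Pi M)$. The translational state $X=(p,\dot p)$ then obeys a linear equation with the single input $T$,
\begin{equation}\label{eq:ltv}
\dot X=AX+E+TB_0,\qquad A=\begin{bmatrix}0&I\\0&0\end{bmatrix},
\end{equation}
where $E=(0,\,ge_3+R(f_0+\Sigma M))$ and $B_0=(0,n)$. Put $B_{j+1}=\dot B_j-AB_j$, so that $B_j=(-jn^{(j-1)},n^{(j)})$, and define
\begin{equation}\label{eq:output}
\Delta=\det[B_0\ \cdots\ B_5],\qquad \sigma=\det[B_0\ \cdots\ B_4\ X].
\end{equation}

\begin{theorem}\label{th:flat}(Flat output containing the attitude)
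For every positive definite $J$ and every coupling \eqref{eq:affine}, the set $\Delta\neq0$ is open and dense in the space of trajectory jets of \eqref{eq:body}. On this set $(R,\sigma)\in SO(3)\times\mathbb R$ is a flat output.
\end{theorem}
\begin{proof}
Write $\sigma=C_0X$, and define rows $C_i$ and scalars $\varphi_i$ by
\[
C_{i+1}=\dot C_i+C_iA,\qquad \varphi_{i+1}=\dot\varphi_i+C_iE,\qquad\varphi_0=0 .
\]
They depend only on $R$ and its derivatives. We have $C_0B_j=0$ for $j\le4$, $C_0B_5=\Delta$, and
\[
\tfrac{d}{dt}(C_iB_j)=C_{i+1}B_j+C_iB_{j+1}.
\]
By induction, $C_iB_j=0$ for $i+j\le4$ and $C_iB_{5-i}=(-1)^i\Delta$. Hence $C_0,\dots,C_5$ are independent where $\Delta\ne0$, and along \eqref{eq:ltv}
\begin{equation}\label{eq:inverse}
\begin{aligned}
\sigma^{(i)}&=C_iX+\varphi_i\qquad(0\le i\le5),\\
\sigma^{(6)}&=C_6X+\varphi_6-\Delta T .
\end{aligned}
\end{equation}
These equations give $X$ and $T$ in terms of $(R,\sigma)$ and its derivatives. Conversely, take any curve $(R,\sigma)$ with $\Delta\ne0$ and define $X,T$ by \eqref{eq:inverse}. Differentiating each equation and subtracting the next gives $C_i(\dot X-AX-E-TB_0)=0$ for $0\le i\le5$. So \eqref{eq:ltv} holds.

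The variables $X$, the jet of $T$ and the jet of $R$ are coordinates on trajectory jets, and $\Delta$ is analytic in the last of these. For density it suffices to find one attitude curve with $\Delta\ne0$. Take $R=\exp(t\hat\omega)$, with $\omega\neq0$ small, constant and at $45^\circ$ to $n_0$. Then $M=\omega\times J\omega$ is constant and small, so $n_0+\Pi M$ is neither parallel nor perpendicular to $\omega$. The components of $n$ therefore span $1$, $\cos|\omega|t$ and $\sin|\omega|t$. The six components of $(tn,n)$ form a basis of solutions of the linear equation with characteristic polynomial $x^2(x^2+|\omega|^2)^2$. Their Wronskian is nonzero, and at $t=0$ it equals $\pm\Delta$.
\end{proof}

\begin{corollary}\label{cor:flat}
If exactly one of $h,k_\beta$ is zero and $Q(T)=Q_0+Q_1T$, the helicopter is flat on an open dense set, with flat output $(R,\sigma)$.
\end{corollary}
\begin{proof}
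Equation \eqref{eq:constraint} has the form \eqref{eq:affine} with $f_0=Q_0e_2$ and $n_0=Q_1e_2-e_3$. For $k_\beta=0$ take $\Sigma=\hat e_3/h-e_2e_3^T$ and $\Pi=0$. For $h=0$ take $\Sigma=-e_2e_3^T$ and $\Pi=\hat e_3/k_\beta$. The variables $a,b,Y$ and $\theta$ follow from \eqref{eq:wrench} and \eqref{eq:rotor}.
\end{proof}

The determinant $\Delta$ vanishes whenever $n$ stays in a fixed plane through the origin. In particular this output is singular at hover.

\section{Obstruction for a Stiff Rotor}

When $hk_\beta\neq0$, the coefficient $\lambda$ is not affine in $T$ and the construction above fails. We show that no other construction can replace it.

\begin{theorem}\label{th:main}(Non-flatness of the rotor-fuselage model)
Assume \eqref{eq:inertia} and $hk_\beta\ne0$, and let $Q$ be any smooth function. Then the helicopter \eqref{eq:body}, \eqref{eq:wrench}, \eqref{eq:rotor} has no regular parametrization. In particular, there is no nonempty open set on which it is flat or linearizable by regular dynamic feedback.
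\end{theorem}

Suppose that a regular parametrization exists. All quantities become functions on an open box in a jet space of $z$ of sufficiently high order, and we write $D$ for the total time derivative. We shall shrink the box finitely many times. To begin, we arrange that the functions \eqref{eq:seven} are independent everywhere and that $TK_\beta\ne0$.

The pose $(p,R)$ depends on some component $z_1$ of $z$, since otherwise $\omega$ would depend on $t$ alone. Let $z_1^{(r)}$ be the highest derivative of $z_1$ on which the pose depends. Put $x_j=z_1^{(r+j)}$ and $\partial_j=\partial/\partial x_j$, with $\partial_j=0$ if $r+j<0$. Then
\begin{equation}\label{eq:comm}
\partial_jD=D\partial_j+\partial_{j-1}.
\end{equation}
A function has \emph{order at most $j$} if it is independent of $x_i$ for all $i>j$. Its dependence on $t$ and on the other components of $z$ is unrestricted. Define vectors $v,\xi$ of order at most $0$ by
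\[
\partial_0p=Rv,\qquad \partial_0R=R\hat\xi ,
\]
and shrink the box so that $(v,\xi)$ never vanishes.

By \eqref{eq:body}, $(F,M)$ is a polynomial in $x_1,x_2$ with coefficients of order at most $0$:
\begin{equation}\label{eq:top}
\begin{aligned}
F&=x_2v+x_1^2(\partial_0v+\xi\times v)+\cdots,\\
M&=x_2J\xi+x_1^2(J\partial_0\xi+\xi\times J\xi)+\cdots.
\end{aligned}
\end{equation}
The omitted terms are affine in $x_1$ and independent of $x_2$. We give $x_j$ the weight $j$, so that $F$ and $M$ have degree at most $2$.

Let $\ell$ be a constant linear form such that $\ell(F,M)$ has degree at most $1$. Then $\ell$ annihilates both displayed coefficients. Applying $\partial_0$ to $\ell(v,J\xi)=0$ and subtracting, we find
\begin{equation}\label{eq:ell}
\ell(\xi\times v,\ \xi\times J\xi)=0 .
\end{equation}

\subsection{The Highest Derivative}

\begin{lemma}\label{lem:thrust}
The thrust $T$ has order at most $0$.
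\end{lemma}
\begin{proof}
By \eqref{eq:wrench}, $T=-F_3$ and $k_\beta a=M_2+hF_1$ are polynomials of degree at most $2$. Suppose $T$ has positive degree on a smaller box. Since $Ta=-F_1$, the degree of $a$ is at most $2-\deg T\le1$. So \eqref{eq:ell} gives
\begin{equation}\label{eq:ella}
(J_1-J_3)\xi_1\xi_3+h(\xi_2v_3-\xi_3v_2)=0 .
\end{equation}

\emph{Case 1: $\partial_2T\equiv0$.} Then $\partial_1\lambda\ne0$ on a smaller box. Applying $\partial_2$ to \eqref{eq:constraint} gives $v=\Lambda J\xi$, and applying $\partial_1$ to this gives $e_3\times J\xi=0$. Hence $\xi=\xi_3e_3$ and $v=-J_3\xi_3e_2$. Equation \eqref{eq:ella} becomes $hJ_3\xi_3^2=0$. So $(v,\xi)=0$, a contradiction.

\emph{Case 2: $\partial_2T\ne0$ on a smaller box.} Along a segment parallel to the $x_2$ axis, $F$ and $M$ are affine functions of $T$. We have $Q(T)=F_2+M_3-\lambda M_1$ and $T\lambda=(T-k_\beta\lambda)/h$. Therefore
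\[
Q(T)=Q_0+Q_1T-Q_2\lambda(T)
\]
on an interval, for some constants $Q_i$. Shrink the box so that $T$ stays in this interval, and put $\tilde b=b-Q_2/K_\beta$. Then
\begin{equation}\label{eq:btilde}
M_1=K_\beta\tilde b+Q_2,\qquad F_2+M_3=T\tilde b+Q_0+Q_1T .
\end{equation}
It follows that $k_\beta\tilde b$ differs by a constant from
\[
\ell_b(F,M)\triangleq M_1-h(F_2+M_3+Q_1F_3).
\]
So $\tilde b$ and $T\tilde b$ are polynomials of degree at most $2$. As $\deg T=2$, both $a$ and $\tilde b$ have order at most $0$, and \eqref{eq:ell} holds for $\ell_b$.

Apply $\partial_2$ to \eqref{eq:wrench} and \eqref{eq:btilde}. Up to the common factor $\partial_2T$, which does not affect the homogeneous equations \eqref{eq:ell},
\[
\xi=\Big(\frac{h\tilde b}{J_1},\frac{ha}{J_2},y\Big),\qquad
v=(-a,\ \tilde b+Q_1-J_3y,\ -1)
\]
for some real $y$. Equation \eqref{eq:ella} now reads
\begin{equation}\label{eq:acurve}
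a=\frac{J_2}{h}\,y\Big(J_3y-Q_1-\frac{J_3}{J_1}\tilde b\Big).
\end{equation}
Substituting this into \eqref{eq:ell} for $\ell_b$ gives a polynomial equation in $(\tilde b,y)$ with constant coefficients. The polynomial is not zero, because at $y=0$ it equals
\[
-\frac{h^2}{J_1}\,\tilde b\,(1+Q_1^2+Q_1\tilde b).
\]
Thus $(\tilde b,y)$ lies on a fixed algebraic curve. By \eqref{eq:acurve}, $(a,\tilde b)$ lies in a set of planar measure zero. This contradicts the independence of $a$, $b$ and $T$.
\end{proof}

By Lemma \ref{lem:thrust}, $\Lambda$ has order at most $0$. Comparing the coefficients of $x_2$ and $x_1^2$ in \eqref{eq:constraint}, and writing $\mu=\partial_0\lambda$, we obtain
\begin{equation}\label{eq:lead}
v=\Lambda J\xi,\qquad \mu\,e_3\times J\xi+\xi\times v=\Lambda(\xi\times J\xi).
\end{equation}
In particular $\xi\neq0$. The components of the second equation are
\begin{align}
\mu J_2\xi_2&=J_3\xi_3(\xi_3-\lambda\xi_1),\label{eq:c1}\\
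\mu J_1\xi_1&=\xi_2\big(\lambda J_3\xi_3-(J_2-J_1)\xi_1\big),\label{eq:c2}\\
J_3\xi_1\xi_3&=\lambda(J_1\xi_1^2+J_2\xi_2^2).\label{eq:c3}
\end{align}

\begin{lemma}\label{lem:direction}
We have $J_2>J_1$ and $\xi=\chi\,(1,s,cs)$, where $\chi$ and $s$ are nowhere vanishing functions of order at most $0$, and $c\neq0$ is a constant with
\begin{equation}\label{eq:c}
c^2J_3(J_3-J_1)=J_2(J_2-J_1).
\end{equation}
\end{lemma}
\begin{proof}
Recall that $\lambda\ne0$. If $\xi_1=0$, then \eqref{eq:c3} gives $\xi_2=0$ and \eqref{eq:c1} gives $\xi_3=0$. So $\xi_1\ne0$, and then $\xi_3\ne0$ by \eqref{eq:c3}. Eliminating $\mu$ between \eqref{eq:c1} and \eqref{eq:c2}, and using \eqref{eq:c3}, gives
\[
J_3(J_3-J_1)\xi_3^2=J_2(J_2-J_1)\xi_2^2 .
\]
The left side is positive by \eqref{eq:inertia}. The claims follow, with $\chi=\xi_1$ and $s=\xi_2/\xi_1$.
\end{proof}

From now on we divide $\xi$, $v$ and $\mu$ by $\chi$, which preserves \eqref{eq:lead}. By \eqref{eq:c1} and \eqref{eq:c3}, the following quantities are then rational functions of $s$:
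\begin{equation}\label{eq:rational}
\begin{aligned}
\xi&=(1,s,cs), & v&=-\lambda J_2s\,(1,s,0),\\
\lambda&=\frac{cJ_3s}{J_1+J_2s^2},\ & \mu&=\frac{c\lambda}{J_2}(J_2s^2+J_1-J_3).
\end{aligned}
\end{equation}
With this normalization,
\begin{equation}\label{eq:flow}
\partial_0R=\chi R\hat\xi,\qquad\partial_0p=\chi Rv,\qquad\partial_0s=\chi\vartheta,
\end{equation}
where
\begin{equation}\label{eq:theta}
\vartheta=\frac{\mu}{d\lambda/ds}
=\frac{cs\,(J_1+J_2s^2)(J_2s^2+J_1-J_3)}{J_2(J_1-J_2s^2)} .
\end{equation}
Since $dT\ne0$, also $ds\ne0$. We may therefore avoid any finite set of values of $s$, and we take $\vartheta$ to be finite and nonzero.

\subsection{Reduction by the Euclidean Symmetry}

Let $\delta=\chi^{-1}\partial_0$. On functions of $s$ it acts as $\vartheta\,d/ds$. For a vector $f$ and a matrix $P$ define
\[
\nabla f=\delta f+\xi\times f,\qquad\nabla P=\delta P+\hat\xi P-P\hat\xi,
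\]
so that the product rule holds. Define two matrices, rational in $s$, by
\begin{equation}\label{eq:GH}
\begin{aligned}
Gf&=2v\times f\\
&\quad+\Lambda\big(\xi\times Jf+f\times J\xi-J(\xi\times f)\big),\\
H&=\nabla(\Lambda J)+\hat v=\mu\hat e_3J+\hat\xi\Lambda J-\Lambda J\hat\xi+\hat v,
\end{aligned}
\end{equation}
and put $L=G+H$. Finally, let
\[
\beta=Ds/\vartheta,\qquad w=\omega-\beta\xi,\qquad\kappa=-\delta\chi/\chi .
\]
The pair $(s,\beta)$ is locally a change of coordinates from $(T,\dot T)$. By regularity, $(s,w)$ is a submersion into $\mathbb R^4$.

\begin{lemma}\label{lem:reduce}
The vector $\zeta=\nabla w$ satisfies
\begin{equation}\label{eq:reduced}
\nabla\zeta=\kappa\zeta,\qquad L\zeta=(\kappa G-\nabla G)w .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\Gamma(s)\in SO(3)$ and $\gamma(s)\in\mathbb R^3$ with $\delta\Gamma=\Gamma\hat\xi$ and $\delta\gamma=\Gamma v$. Factor the pose as
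\[
R=S\Gamma,\qquad p=q+S\gamma .
\]
By \eqref{eq:flow}, $\partial_0S=0$ and $\partial_0q=0$. So $S$ and $q$ have order at most $-1$. Define $\Omega,\eta,\eta_p$ by
\[
DS=S\hat\Omega,\qquad\partial_{-1}S=S\hat\eta,\qquad\partial_{-1}q=S\eta_p .
\]
Then $\Omega$ has order at most $0$, and $\eta,\eta_p$ have order at most $-1$. By \eqref{eq:comm},
\begin{equation}\label{eq:partials}
\partial_1D\Omega=\partial_0\Omega=\eta,\quad \partial_1D^2q=S\eta_p,\quad\partial_1\beta=\chi .
\end{equation}
Differentiating the factorization gives $w=\Gamma^T\Omega$ and
\begin{align*}
R^TD^2p={}&\Gamma^T\big(S^TD^2q+D\Omega\times\gamma+\Omega\times(\Omega\times\gamma)\big)\\
&+2\beta\,w\times v+(D\beta)v+\beta^2(\delta v+\xi\times v),\\
M={}&J\Gamma^TD\Omega+w\times Jw\\
&+\beta\big(\xi\times Jw+w\times J\xi-J(\xi\times w)\big)\\
&+(D\beta)J\xi+\beta^2(J\delta\xi+\xi\times J\xi).
\end{align*}
By \eqref{eq:constraint} and Lemma \ref{lem:thrust}, $R^TD^2p-\Lambda M$ has order at most $0$. In this difference the terms in $D\beta$ and $\beta^2$ cancel by \eqref{eq:lead}, and the term linear in $\beta$ is $-\beta Gw$. Apply $\partial_1$, use \eqref{eq:partials} and divide by $\chi$. The result is
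\begin{equation}\label{eq:u}
u=\Lambda J\zeta+Gw,\qquad u\triangleq\chi^{-1}\Gamma^T(\eta_p+\eta\times\gamma).
\end{equation}
Here we used the identity $\nabla(\Gamma^Tf)=\Gamma^T\delta f$, which gives $\zeta=\chi^{-1}\Gamma^T\eta$. Since $\delta\eta=\delta\eta_p=0$, the same identity gives
\[
\nabla\zeta=\kappa\zeta,\qquad\nabla u=\kappa u+\zeta\times v .
\]
Applying $\nabla-\kappa$ to \eqref{eq:u} now yields
\[
\zeta\times v=\nabla(\Lambda J)\,\zeta+G\zeta+(\nabla G-\kappa G)w,
\]
which is the second equation in \eqref{eq:reduced}.
\end{proof}

The order $r$ no longer appears in \eqref{eq:reduced}. To use these equations we need three properties of $G$ and $H$.

\begin{lemma}\label{lem:matrices}
Let $\phi=e_3\times J\xi=(-J_2s,J_1,0)$. For all but finitely many $s$:
\begin{enumerate}
\item[(i)] $G$ and $L$ are invertible;
\item[(ii)] $\alpha_1G+\alpha_2H$ has rank at least $2$ for all real $(\alpha_1,\alpha_2)\neq(0,0)$;
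\item[(iii)] $G\xi$ and $L\xi$ are multiples of $\phi$, but $(\nabla G)\xi$ is not.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:lead}, $G\xi=2\mu\phi$ and $H\xi=\mu\phi$. We also have
\[
\xi\times Je_i+e_i\times J\xi-J(\xi\times e_i)=-2d_i\,\xi\times e_i .
\]
Substituting \eqref{eq:rational} in \eqref{eq:GH} then gives
\begin{align*}
Ge_2&=2\big(0,\ d_2(1+c\lambda s),\ -\lambda J_2s\big),\\
Ge_3&=2\lambda\big(-J_2s^2-d_3,\ d_1s,\ 0\big),\\
He_2&=\big(-\mu J_2,\ J_3-c\lambda(J_2-J_1)s,\ 0\big),\\
He_3&=\big(-\lambda(J_2-J_1),\ \lambda(J_2-J_1)s,\ -J_3\big).
\end{align*}

(i) The basis $\xi,e_2,e_3$ has determinant $1$. By \eqref{eq:c}, $\mu=-(J_2-J_1)s/J_1+O(s^3)$ as $s\to0$. Hence
\begin{align*}
\det G&=8\mu\lambda^2J_2s\,\big(J_1d_3+(J_1-d_1)J_2s^2\big),\\
\det L&=3\mu\,\big(2J_2J_3^2s+O(s^2)\big).
\end{align*}
Neither rational function is identically zero.

(ii) If $2\alpha_1+\alpha_2\ne0$, the range contains $\phi$, whose third component is zero. The images of $e_2$ and $e_3$ have third components $-2\alpha_1\lambda J_2s$ and $-\alpha_2J_3$, which are not both zero. So the rank is at least $2$. It remains to consider $G-2H$. At $s=0$ it maps $e_2$ to $-2d_1e_2$ and $e_3$ to $2J_3e_3$, so one of its $2\times2$ minors is a nonzero rational function.

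(iii) We have $(\nabla G)\xi=2\nabla(\mu\phi)-\vartheta G(e_2+ce_3)$. Its third component is
\[
2\mu(J_1+J_2s^2)+2\vartheta\lambda J_2s
=2\mu J_1\frac{J_1+J_2s^2}{J_1-J_2s^2},
\]
which is not identically zero.
\end{proof}

We discard the exceptional values of $s$. A function of $s$ is called \emph{algebraic} if it is analytic and satisfies a nonzero polynomial equation with coefficients rational in $s$.

\begin{lemma}\label{lem:riccati}
On a smaller box, $\kappa$ is an algebraic function of $s$. The real algebraic matrix $Z(s)=L^{-1}(\kappa G-\nabla G)$ is not a multiple of $I$, and
\begin{equation}\label{eq:riccati}
\nabla Z=\kappa Z-Z^2 .
\end{equation}
\end{lemma}
\begin{proof}
Apply $\nabla$ to the second equation in \eqref{eq:reduced} and eliminate $\zeta$. This gives $P(s,\kappa)w=(\delta\kappa)w$, where
\begin{multline*}
P(s,k)=G^{-1}\big[(kH+\nabla L+\nabla G)L^{-1}(kG-\nabla G)\\
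+\nabla^2G-k\nabla G\big].
\end{multline*}
The matrix $P$ is rational in $s$ and quadratic in $k$. Its leading coefficient is $P_2=G^{-1}HL^{-1}G$. For real $\alpha$, the rank of $P_2-\alpha I$ equals that of $H-\alpha L$, which is at least $2$ by Lemma \ref{lem:matrices}(ii). Nonreal eigenvalues of a real $3\times3$ matrix are simple. So all eigenspaces of $P_2$ are lines, or equivalently $I,P_2,P_2^2$ are independent.

Fix $s$. Since $k^{-2}P\to P_2$, the matrices $I,P,P^2$ are independent for large $k$, and hence for all but finitely many $k$. For each such $k$ the real eigenvectors of $P$ lie on at most three lines. For each remaining $k$ they lie in finitely many proper subspaces, unless $P$ is a multiple of $I$.

Consider the set of pairs $(s,f)\in\mathbb R^4$ such that $f$ is zero or is an eigenvector of some $P(s,k)$, $k\in\mathbb R$, that is not a multiple of $I$. This set is semialgebraic, and its fibers over $s$ have dimension at most $2$. It is therefore nowhere dense. Since $(s,w)$ is a submersion, it avoids this set on a smaller box. There $P(s,\kappa)$ is a multiple of $I$.

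Choose a linear form on matrices that vanishes on $I$ but not on $P_2(s)$, shrinking again if necessary. Applied to $P(s,\kappa)$, it gives a quadratic equation for $\kappa$, with coefficients rational in $s$ and nonzero leading coefficient. So on a smaller box $\kappa$ is an algebraic function of $s$.

Now $\zeta=Zw$, and $\nabla\zeta=\kappa\zeta$ becomes $(\nabla Z+Z^2-\kappa Z)w=0$. The matrix depends on $s$ alone and $(s,w)$ fills an open set, so \eqref{eq:riccati} follows. If $Z=\alpha I$, then $(\nabla G)\xi=\kappa G\xi-\alpha L\xi$, contrary to Lemma \ref{lem:matrices}(iii).
\end{proof}

\subsection{Absence of Algebraic Solutions}

Equation \eqref{eq:riccati} holds on an interval that may be very short. Its solution is algebraic, however, so we can continue it through the complex $s$ plane.

\begin{lemma}\label{lem:fuchs}
There is no real unit vector $\nu(s)$, algebraic on an interval, with $\nabla\nu=0$.
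\end{lemma}
\begin{proof}
Suppose there is one. It solves
\begin{equation}\label{eq:fuchs}
d\nu/ds=-\vartheta^{-1}\hat\xi\,\nu .
\end{equation}
By \eqref{eq:theta}, the coefficient matrix is $O(s^{-2})$ at infinity, so infinity is an ordinary point. All its poles are simple. The real poles are $0$ and $\pm\sqrt{(J_3-J_1)/J_2}$, except that the last two are absent when $J_3=2J_1$. The other poles are $\pm i\sqrt{J_1/J_2}$.

At a pole $s_*$, a nonzero algebraic solution has a Puiseux expansion with leading term $(s-s_*)^\epsilon\nu_*$, $\epsilon\in\mathbb Q$. By \eqref{eq:fuchs}, $\nu_*$ is an eigenvector of the residue with eigenvalue $\epsilon$. At a real pole the residue is a nonzero real multiple of $\hat\xi(s_*)$, whose only real eigenvalue is $0$. So there $\epsilon=0$ and $\nu_*$ is parallel to $\xi(s_*)$.

It follows that any two algebraic solutions are proportional, for otherwise a nonzero combination would have $\epsilon>0$ at $s=0$. The identity $\nu^T\nu=1$ persists under continuation, so every branch of $\nu$ equals $\pm\nu$. Hence $\nu\nu^T$ is rational. At a real pole $\nu$ has a nonzero limit, so it cannot change sign around that pole and is holomorphic there.

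At a nonreal pole, $J_2s_*^2=-J_1$. There $d\vartheta/ds=cJ_3/J_2$ and $\xi^T\xi=1-(1+c^2)J_1/J_2$. The eigenvalues of $\hat\xi$ are $0$ and $\pm\sqrt{-\xi^T\xi}$. Using \eqref{eq:c}, we find that either $\epsilon=0$ or
\[
\epsilon^2=\frac{J_1J_2-J_3(J_3-J_1)}{J_3^2}
<\frac{J_1^2}{J_3^2}+\frac{2J_1}{J_3}-1 ,
\]
where the inequality uses $J_2<J_1+J_3$. The bound is less than $2$, and equals $1/4$ when $J_3=2J_1$. Since $\nu\nu^T$ is rational, $2\epsilon$ is an integer. So $\nu\nu^T$ has a pole of order at most $2$ at $s_*$, and has no pole when $J_3=2J_1$.

Let $e_*=(0,c,-1)$, which is orthogonal to every $\xi(s)$. The rational function $(e_*^T\nu)^2$ is finite at infinity and vanishes at least to second order at each real pole of \eqref{eq:fuchs}. If $J_3\ne2J_1$, it has at least six zeros and at most four poles, counted with multiplicity. If $J_3=2J_1$, it has a zero and no pole. In both cases it vanishes identically.

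Differentiating $e_*^T\nu=0$ gives $e_*^T(\xi\times\nu)=0$. On the real interval, $\xi$ and $\nu$ both lie in the plane orthogonal to $e_*$, so $\xi\times\nu=0$. Then $\nu$ is constant by \eqref{eq:fuchs}, and it is parallel to $(1,s,cs)$ for all $s$ in the interval. This is impossible.
\end{proof}

\noindent\emph{Proof of Theorem \ref{th:main}:}
A regular parametrization yields the matrix $Z$ of Lemma \ref{lem:riccati}. With $\Gamma$ as in Lemma \ref{lem:reduce}, the matrix $\tilde Z=\Gamma Z\Gamma^T$ solves $\delta\tilde Z=\kappa\tilde Z-\tilde Z^2$. Fix $s_0$ and let $Z_0=\tilde Z(s_0)$. By uniqueness of solutions, near $s_0$
\[
\tilde Z=\rho Z_0(I+\psi Z_0)^{-1},
\]
where the scalars $\rho,\psi$ solve $\delta\rho=\kappa\rho$, $\delta\psi=\rho$, $\rho(s_0)=1$, $\psi(s_0)=0$. The eigenspaces of $\tilde Z$ are therefore constant.

The real $3\times3$ matrix $Z_0$ is not a multiple of $I$, so it has a real eigenspace of dimension $1$ or $2$. Let $\nu_0$ be a unit vector spanning this eigenspace in the first case, and its orthogonal complement in the second. Then $\nu=\Gamma^T\nu_0$ is analytic and $\nabla\nu=0$. It spans an eigenspace of the algebraic matrix $Z(s)$, or the orthogonal complement of one. Eigenvalues, kernels and normalization involve only algebraic operations, so $\nu$ is algebraic. This contradicts Lemma \ref{lem:fuchs}. \hfill$\blacksquare$

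\medskip
Together with Corollary \ref{cor:flat}, this gives the classification.

\begin{corollary}(Flatness criterion)
Assume \eqref{eq:inertia}, $(h,k_\beta)\ne(0,0)$, and that $Q$ is affine. The helicopter is flat on some nonempty open set if and only if $hk_\beta=0$, and it is then flat on an open dense set.
\end{corollary}

\begin{remark}(Finite disc tilt)
For affine $Q$, the obstruction does not come from the small angle approximation. Replace $Ta$ and $Tb$ by $T\tan a$ and $T\tan b$ in both $F$ and $M$, keeping the spring moments $k_\beta a$ and $k_\beta b$. Then $a$ and $b$ are still affine functions of $(F,M)$, hence polynomials in $x_1,x_2$, while $\tan a$ and $\tan b$ are rational in $x_1,x_2$. The tangent of a nonconstant polynomial is not rational, so $a$ and $b$ have order at most $0$, and \eqref{eq:ella} holds. If $\partial_2T\equiv0$, then $\xi=\xi_3e_3$ and $v=-J_3\xi_3e_2$, which was excluded in Case 1 of Lemma \ref{lem:thrust}. Otherwise the curve argument of Case 2 applies with $(\tan a,\tan b)$ in place of $(a,\tilde b)$. So Theorem \ref{th:main} holds for this model too.
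\end{remark}

\begin{remark}(Nonaffine rotor torque)
The hypothesis on $Q$ in Corollary \ref{cor:flat} cannot be dropped. Take $k_\beta=0$, $0<h\le l=1$, and the momentum theory law $Q=Q_0+Q_1T^{3/2}$ with $Q_1\ne0$ and $T>0$. Now $\lambda=1/h$ is constant. In a regular parametrization, \eqref{eq:constraint} would make $T^{3/2}$ a polynomial of degree at most $2$, which forces $\deg T=0$. Lemma \ref{lem:direction} then applies with $\mu=0$, and \eqref{eq:c1}, \eqref{eq:c2} give $\lambda^2=(J_2-J_1)/J_3<1$. This contradicts $h\le1$, so this helicopter is nowhere flat.
\end{remark}

\section{Application to an Aerobatic Helicopter}

The vehicle of \cite{raj17} has
\begin{gather*}
J=\operatorname{diag}(0.095,\,0.397,\,0.303)\ \mathrm{kg\,m^2},\\
h=0.174\ \mathrm m,\qquad k_\beta=129.09\ \mathrm{N\,m/rad}.
\end{gather*}
These values satisfy \eqref{eq:inertia}. By Theorem \ref{th:main}, its model in Section II is nowhere flat, whatever the mass, tail arm, rotor time constants and torque law.

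For this vehicle the conditions of Section IV-A alone give no contradiction. Equation \eqref{eq:c} gives $c^2\approx1.90$, and the function $\lambda(s)$ in \eqref{eq:rational} takes every value with
\[
|\lambda|\le\frac{|c|J_3}{2\sqrt{J_1J_2}}\approx1.076 .
\]
In physical units $\lambda=lT/K_\beta$, which is below $1.03$ for $0<T\le100$~N and $l\le1.5$~m. So \eqref{eq:lead} has nonzero real solutions throughout this range, and it is the Riccati equation that rules them out.

The attitude design in \cite{raj17} treats $K_\beta$ as a constant. In \eqref{eq:wrench}, this amounts to setting $h=0$ and $k_\beta=K_\beta$. For affine $Q$, the resulting model keeps all the small body forces and is flat on an open dense set by Corollary \ref{cor:flat}. Flatness is therefore lost through the variation of $K_\beta$ with thrust, however small that variation is.

\section{Conclusion}

For the rotor-fuselage model of Section II with affine rotor torque, flatness is decided by the product of hub height and hub stiffness. Constant small body forces do not destroy flatness, since the attitude and one scalar parametrize the motion on an open dense set. A stiff hub away from the center of mass destroys it at every order, and excludes regular dynamic feedback linearization as well. Two questions remain open here. We have not determined whether the flat cases admit another output that is regular at hover. The obstruction also does not cover products of inertia, a raised tail rotor or airframe drag.

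\end{document}
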